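# Training Lower Bounds for Faithful Approaches to Rule Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule learning model is *faithful* if its predictions coincide with those of a Datalog program. Neural-LP is not faithful, but it becomes so when its sums are replaced with maximums, and experiments suggest that this does not harm training. We show that faithfulness can have an exponential cost. Our lower bounds apply to every architecture that is faithful, for all parameter values and thresholds, to constant-free rules with at most $s$ body atoms. They cover every training procedure that accesses the data only through the model's scores and their gradients, where these exist.

For $\delta$ predicates and fixed $\varepsilon>0$, we construct two examples of size polynomial in $s$, $\delta$, and $L$ that determine a chain rule of length $L$. Fitting them requires about $\delta^{(1-\varepsilon)L}/s$ evaluations of a faithful model, whereas gradient descent on Neural-LP with a contrastive loss finds the rule in $O((\delta+L)\log(\delta L))$ steps. For $\delta\ge10$, an exponential gap remains even if one rule can be as large as a constant fraction of the data. We also obtain a gap for fixed $L$ and large $\delta$ on sufficiently large random datasets. There, Neural-LP needs one gradient step, while every architecture faithful to chain rules needs $\Omega(\delta^L/\log\delta)$ steps on any training set with polynomially many examples in $\delta$.

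## 1 Introduction

Datalog (Abiteboul, Hull, and Vianu 1995) offers a transparent way to complete a knowledge graph, since each derived fact is justified by a rule. The difficulty lies in finding the rules. Over $\delta$ binary predicates there are already $\delta^L$ chain rules of length $L$, so testing them one at a time soon becomes infeasible.

*Differentiable rule learning* aims to avoid such enumeration. Neural-LP (Yang, Yang, and Cohen 2017) and DRUM (Sadeghian et al. 2019) score a candidate fact by a weighted sum over all matches of all chain rules, and they learn the weights by gradient descent.

*Faithful approaches* also require the extracted rules to make exactly the same predictions as the model. Tena Cucala, Cuenca Grau, and Motik (2022) proved that Neural-LP fails this requirement because it counts matches. They introduced max-Neural-LP, proved it faithful, and found its accuracy and training time comparable to those of Neural-LP on standard benchmarks. Wang et al. (2024) extended the analysis to DRUM using rules with inequalities, and they proposed further restricted models.

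*Difficulties with training* maximum-based models have been observed elsewhere. De Jong and Sha (2019) showed experimentally that neural theorem provers get stuck because only the best proof receives a gradient. Van Krieken, Acar, and van Harmelen (2022) analysed a similar effect for fuzzy operators. These studies concern particular models and optimisers. General lower bounds for gradient methods, such as those for parities (Shalev-Shwartz, Shamir, and Shammah 2017), do not distinguish faithful from unfaithful models. We know of no earlier lower bound on training that follows from faithfulness itself.

In this paper, we prove such bounds. After fixing notation in Section 2, we show in Section 3 what can be learned from an architecture that is faithful for all parameters and thresholds. Its score and gradient on an example reveal no more than the first applicable rule in a list. We can thus treat all such architectures, losses, and optimisers at once.

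In Section 4, we construct two examples that gradient descent on Neural-LP fits quickly. Every faithful architecture with rules of polynomial size, even with inequalities, needs $\delta^{(1-\varepsilon)L}$ evaluations up to a polynomial factor. This nearly matches enumeration. Without inequalities and for $\delta\ge10$, we obtain an exponential bound even for rules whose size is a constant fraction of the data. That restriction is optimal up to the constant.

In Section 5, we show that a gap also arises for fixed $L$ on large Erdős–Rényi datasets. Neural-LP needs one step with the usual log-likelihood loss. Faithful architectures with rules of fixed size need $\delta^L$ steps, up to factors polylogarithmic in $\delta$ and the batch size. We prove this for chain rules with a reused training set, and for arbitrary rules with a fresh batch in each step.

## 2 Background

**Rules and Examples.** We fix binary predicates $R_1,\dots,R_\delta$ with $\delta\ge2$, a head predicate $H$, a depth $L\ge2$, and distinct constants $u$ and $v$. All other constants are *inner*. We write $[\delta]=\{1,\dots,\delta\}$. A *dataset* is a finite set of facts over the $R_k$, which we view as a labelled directed graph. An *example* is a dataset with a label stating whether $H(u,v)$ should be derived.

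A *rule* has head $H(x,y)$ and contains no constants. Its body consists of atoms over the $R_k$, and possibly of inequalities between variables that occur in these atoms or in the head. The rule *fires* on $D$ if some substitution with $x\mapsto u$ and $y\mapsto v$ maps the atoms into $D$ and satisfies the inequalities. A *program* is a finite set of rules, and it fires if one of its rules does. The *chain rule* $r_z$ of a word $z\in[\delta]^j$ is

$$H(x_0,x_j)\leftarrow R_{z_1}(x_0,x_1)\wedge\dots\wedge R_{z_j}(x_{j-1},x_j).$$

Let $X_z(D)$ be the number of walks in $D$ from $u$ to $v$ that spell $z$. Then $r_z$ fires if and only if $X_z(D)\ge1$.

We use three *languages*, each finite up to renaming of variables:

- $\mathcal C_L$ contains the chain rules of length at most $L$;
- $\mathcal P_s$ contains the inequality-free rules with at most $s$ body atoms;
- $\mathcal P_s^{\neq}$ additionally allows any number of inequalities.

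**Neural-LP and Max-Neural-LP.** Both models have weights $a_{k,\ell}$ for $k\in[\delta]$ and $\ell\in[L]$, and weights $b_{\ell,\ell'}$ for $0\le\ell'<\ell\le L+1$. Each vector $a_{\cdot,\ell}$ and $b_{\ell,\cdot}$ is the softmax of a vector of real *logits*. For $z\in[\delta]^j$ and a sequence $\lambda$ of indices $0=\ell_0<\dots<\ell_j\le L$, let

$$\theta(z,\lambda)=b_{L+1,\ell_j}\prod_{i=1}^j a_{z_i,\ell_i}\,b_{\ell_i,\ell_{i-1}}.$$

By Propositions 1 and 3 of Tena Cucala, Cuenca Grau, and Motik (2022), the two models give $H(u,v)$ the scores

$$f^{\Sigma}(D)=\sum_{z,\lambda}\theta(z,\lambda)X_z(D),\qquad f^{\max}(D)=\max_{z,\lambda}\theta(z,\lambda)\min\{1,X_z(D)\}.$$

We number atoms in the opposite direction to theirs, which amounts to reversing all facts. A model predicts $H(u,v)$ if its score exceeds a threshold $\beta\ge0$. Rule extraction returns each $r_z$ with $\theta(z,\lambda)>\beta$ for some $\lambda$.

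Let $\pi_z=\prod_{\ell=1}^L a_{z_\ell,\ell}$ and $b^*=\prod_{\ell=1}^{L}b_{\ell+1,\ell}$, and note that $b_{1,0}=1$. If $D$ has no walk from $u$ to $v$ shorter than $L$, then

$$f^\Sigma(D)=b^*\sum_{z\in[\delta]^L}\pi_zX_z(D).\tag{1}$$

For $w\in[\delta]^L$, the weights *recover* $r_w$ if $b^*\pi_w>1/2$. The values $\theta(z,\lambda)$ sum to one, so extraction with threshold $1/2$ then returns exactly $r_w$. For recovery, it suffices that

$$a_{w_\ell,\ell}\ge1-\tfrac1{5L}\quad\text{and}\quad b_{\ell+1,\ell}\ge1-\tfrac1{5L}\qquad\text{for all }\ell\in[L].\tag{2}$$

Our upper bounds train the logits directly, starting from arbitrary fixed values in $[-1,1]$. Our lower bounds hold for any parametrisation, including a recurrent controller.

## 3 Analysing the Training of Faithful Models

We first define the architectures that we study.

**Definition 1.** *Let $\mathcal F$ be a language. A function $f$ from datasets to nonnegative reals is* $\mathcal F$-faithful *if, for each $\beta\ge0$, some program contained in $\mathcal F$ fires on exactly the datasets $D$ with $f(D)>\beta$. An* $\mathcal F$-faithful architecture *is a family $(f_\omega)_{\omega\in\mathbb R^d}$ of such functions.*

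Max-Neural-LP is $\mathcal C_L$-faithful. A sum of $N$ max-Neural-LP scores is $\mathcal P_{NL}$-faithful, since one can conjoin one chain from each summand. We quantify over all thresholds because the threshold is usually selected after training.

We next introduce learners that do not refer to any architecture.

**Definition 2.** *A* ranking *over $\mathcal F$ is a list of distinct rules from $\mathcal F$. Its* answer *on $D$ is the first listed rule that fires on $D$, or $\bot$ if there is none. In each* round*, an* $\mathcal F$-learner *chooses a ranking and receives the label and the answer for every example in the current batch. Its choices can depend arbitrarily on earlier answers and on random bits. After $T$ rounds, it outputs a program contained in $\mathcal F$.*

**Proposition 1.** *Let $(f_\omega)$ be an $\mathcal F$-faithful architecture and let $\omega\in\mathbb R^d$.*

1. *There is a ranking whose answer on each $D$ determines $f_\omega(D)$.*
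2. *There is a ranking whose answer determines both $f_\omega(D)$ and $\nabla_\omega f_\omega(D)$ for each $D$ whose score is differentiable at $\omega$.*

*Proof of Claim 1.* There are finitely many programs, so $f_\omega$ takes finitely many values. For each rule $r$ that can fire, let $c(r)$ be the least score of a dataset on which it fires. Clearly, $c(r)\le f_\omega(D)$ if $r$ fires on $D$.

If $f_\omega(D)>0$, choose $\beta\ge0$ below $f_\omega(D)$ such that no score lies strictly between the two. The program for $\beta$ contains a rule $r$ that fires on $D$, and this rule satisfies $c(r)\ge f_\omega(D)$. Thus, $f_\omega(D)$ is the largest $c(r)$ of a rule firing on $D$, or zero if no rule fires. Sorting the rules by decreasing $c(r)$ gives the required ranking $\rho_\omega$. □

*Proof of Claim 2.* There are finitely many rankings. Hence, for some ranking $\rho$, the set $\Omega=\{\omega':\rho_{\omega'}=\rho\}$ has positive upper density at $\omega$ with respect to outer Lebesgue measure.

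Consider two datasets that have the same answer to $\rho$ and whose scores are differentiable at $\omega$. By Claim 1, the difference of their scores vanishes on $\Omega$, and so by continuity it vanishes at $\omega$. If its gradient at $\omega$ were nonzero, all points of $\Omega$ within distance $t$ of $\omega$ would lie within distance $o(t)$ of a hyperplane. Then $\Omega$ would have density zero at $\omega$, which is a contradiction. □

One round therefore simulates one evaluation of scores and gradients on an entire batch. The trained model with any threshold is equivalent to a valid output. Lower bounds for learners thus apply to every loss, step size, momentum scheme, and restart strategy.

They also cover ties in max-Neural-LP that are broken by a fixed order on the pairs $(z,\lambda)$. They do not cover averaging the gradient over all tied matches at a point of nondifferentiability, which is a form of counting.

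## 4 An Exponential Separation

We now show that two examples suffice to make faithful training almost as slow as enumeration. A program *separates* $D$ from $D'$ if it fires on $D$ but not on $D'$.

### 4.1 The Examples

A *scaffold* is a dataset $G$ whose constants form layers $0,\dots,L$ such that

- layer $0$ is $\{u\}$ and layer $L$ is $\{v\}$,
- each fact leads from one layer to the next, and
- $X_z(G)=1$ for each $z\in[\delta]^L$.

Given $G$ and $q\ge1$, we colour $u$ red and $v$ blue, and we replace each inner constant with $q$ red and $q$ blue copies. The positive example $D^+$ contains all copies of all facts of $G$, so $|D^+|\le4q^2|G|$.

For $w\in[\delta]^L$, the negative example $D_w$ is obtained from $D^+$ as follows. For each $\ell$, we delete all $R_{w_\ell}$-facts that lead from a red constant in layer $\ell-1$ to a blue constant in layer $\ell$.

Every path from $u$ to $v$ passes from red to blue, so $r_w$ does not fire on $D_w$. For any other $z\in[\delta]^L$, a path can change colour at a position where $z$ and $w$ differ. Hence, $r_w$ is the only chain rule that separates $D^+$ from $D_w$. This colouring is an instance of homomorphism duality (Nešetřil and Tardif 2000), which ten Cate and Dalmau (2022) use to characterise queries by examples.

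**Lemma 1.** *Assume that, on each subset of $G$ with at most $s$ facts, at most $N$ chain rules fire. Let $\mathcal F=\mathcal P_s$, or let $\mathcal F=\mathcal P_s^{\neq}$ and $q\ge s$. Then each ranking over $\mathcal F$ has the same answer on $D^+$ and $D_w$ for all but at most $N$ words $w$.*

*Proof.* Since $D_w\subseteq D^+$, a rule that does not fire on $D^+$ does not fire on $D_w$. We can thus assume that the answer on $D^+$ is a rule $r$, and it suffices to show that $r$ fires on $D_w$.

Fix $F\subseteq D^+$ with $|F|\le s$ on which $r$ fires. Projecting $F$ to $G$ shows that at most $N$ chain rules fire on $F$. Consider any $w$ such that $r_w$ is not among them.

Give a constant $c$ of $F$ in layer $\ell$ the new colour red if $F$ contains a path from $u$ to $c$ spelling $w_1\dots w_\ell$, and blue otherwise. Then $u$ remains red and $v$ remains blue. Map each constant to a copy of the same scaffold constant that has the new colour. No $R_{w_\ell}$-fact of $F$ entering layer $\ell$ leads from new red to new blue, so this maps $F$ into $D_w$.

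If $q\ge s$, the map can be chosen injective because $F$ has at most $s$ constants in each layer. In both cases, $r$ fires on $D_w$. □

### 4.2 The Lower Bound

**Theorem 1.** *Let $s\ge L$, and let $w\in[\delta]^L$ be uniformly random. Say that a $T$-round learner with training set $\{D^+,D_w\}$* succeeds *if its output separates $D^+$ from $D_w$.*

1. *For each $0<\varepsilon<1$, there are $G$ and $q$ with $|D^+|\le4\delta Ls^{2+1/\varepsilon}$ such that every $\mathcal P_s^{\neq}$-learner succeeds with probability at most*
$$(T+1)\,s\,\delta^{-(1-\varepsilon)L}.$$
2. *For $\delta\ge10$, there are $G$ and $q$ with $|D^+|\le12\delta^{3/2}s$ such that every $\mathcal P_s$-learner succeeds with probability at most*
$$(T+1)\sqrt s\,(9/\delta)^{(L-1)/2}.$$

Both proofs use an adversary argument familiar from query learning (Angluin 1988). Fix the learner's random bits, and run it while reporting the answer on $D^+$ for both examples. This produces $T$ rankings and a program, which we regard as one more ranking. By Lemma 1, all $T+1$ rankings have equal answers on $D^+$ and $D_w$, except for at most $(T+1)N$ words $w$. For every other word, the real run is identical to this one and it fails. The success probability is therefore at most $(T+1)N/\delta^L$, and it remains to construct scaffolds with small $N$.

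*Proof of Claim 1.* Let $q=s$ and $\kappa=\lceil(\log_\delta s)/\varepsilon\rceil$. Split the $L$ positions into $\lceil L/\kappa\rceil$ consecutive blocks of length at most $\kappa$, and place a single constant at each block boundary. Join the two ends of a block of length $j$ by $\delta^j$ internally disjoint paths, one for each word in $[\delta]^j$.

This is a scaffold with $|G|\le L\delta^\kappa\le\delta Ls^{1/\varepsilon}$. A set of $s$ facts contains at most $s$ complete paths of each block, so we can take

$$N=s^{\lceil L/\kappa\rceil}\le s\cdot s^{L/\kappa}\le s\,\delta^{\varepsilon L}.\qquad\square$$

*Proof of Claim 2.* Let $q=1$ and $W=\lceil s\sqrt\delta/(L-1)\rceil$. Marcus, Spielman, and Srivastava (2015, Theorem 1.1) show that, for all $W$ and $\delta\ge3$, there are permutations $\tau_1,\dots,\tau_\delta$ of $[W]$ such that all nontrivial singular values of the sum $M$ of their matrices are at most $2\sqrt{\delta-1}$. Thus, $M$ is $\delta/W$ times the all-ones matrix plus a matrix of spectral norm at most $2\sqrt\delta$.

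Let layers $1,\dots,L-1$ be copies of $[W]$, and identify $u$ with the element $1$. For each $k$ and each $c$ in a layer $\ell\le L-2$, add the fact $R_k(c,\tau_k(c))$ into the next layer. For each $k$ and each $c$ in layer $L-1$, add $R_k(c,v)$. This is a scaffold, and

$$|D^+|\le4\delta WL\le4\delta(2s\sqrt\delta+L)\le12\delta^{3/2}s.$$

Consider $F\subseteq G$ with $|F|\le s$. Let $V_\ell$ contain the constants of layer $\ell$ that have an outgoing fact in $F$, so $\sum_\ell|V_\ell|\le s$. For $1\le\ell<L$, let $M_\ell$ be the submatrix of $M$ with rows $V_{\ell-1}$ and columns $V_\ell$. Then

$$\|M_\ell\|\le2\sqrt\delta+\frac{\delta\,(|V_{\ell-1}|+|V_\ell|)}{2W}.$$

The average of these $L-1$ bounds is at most $3\sqrt\delta$, so their product is at most $(3\sqrt\delta)^{L-1}$. Since $|V_0|\le1$ and $|V_{L-1}|\le s$, the number of paths from $u$ to $v$ in $F$ is at most

$$\delta\,\mathbf 1^\intercal M_1\cdots M_{L-1}\mathbf 1\le\delta\sqrt s\,(3\sqrt\delta)^{L-1}.$$

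We take this number as $N$. □

Intuitively, the only way to learn about $w$ is to see that a match in $D^+$ has no counterpart in $D_w$. A small match tests only an exponentially small fraction of the words. For $\delta=36$, Claim 2 gives examples with $O(s)$ facts on which success with probability $1/2$ requires $T+1\ge2^{L-2}/\sqrt s$.

Testing the chain rules one at a time takes $\delta^L$ rounds, so the exponent in Claim 1 is optimal up to $\varepsilon$. The size bound in Claim 2 is also optimal up to a constant factor for fixed $\delta$, as we show next.

**Proposition 2.** *If every example has at most $s$ facts, then a $\mathcal P_s$-learner can determine in one round which chain rules fire on each example.*

*Proof.* Say that $r$ *implies* $r'$ if $r'$ fires whenever $r$ does. Rank $\mathcal P_s$ so that each rule precedes all rules that it strictly implies. For an example $D$, let $r_D\in\mathcal P_s$ be the rule whose body is $D$, with constants turned into variables and with $u,v$ turned into the head variables. This rule fires on $D$, and it implies every inequality-free rule that fires on $D$. The answer is therefore equivalent to $r_D$. A chain rule fires on $D$ exactly when the answer implies it. □

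### 4.3 Training Neural-LP on the Same Examples

**Theorem 2.** *For all $G$, $q$, and $w$, gradient descent with step size one on the loss*

$$-\ln f^\Sigma(D^+)+\tfrac12\ln f^\Sigma(D_w)$$

*recovers $r_w$ after $O((\delta+L)\log(\delta L))$ steps, and at all later steps.*

*Proof.* Let $t_\ell=a_{w_\ell,\ell}$. Consider colour sequences $\sigma_0,\dots,\sigma_L$ that start with red and end with blue. Call $\ell$ a *descent* of $\sigma$ if $\sigma_{\ell-1}$ is red and $\sigma_\ell$ is blue.

A word $z$ has $q^{L-1}$ paths in $D_w$ with colours $\sigma$ if $z_\ell\ne w_\ell$ at every descent, and it has none otherwise. Equation (1) thus gives

$$f^\Sigma(D^+)=b^*(2q)^{L-1},\qquad f^\Sigma(D_w)=b^*q^{L-1}\Phi,\qquad\Phi=\sum_\sigma\ \prod_{\ell\text{ descent of }\sigma}(1-t_\ell).$$

Up to a constant, the loss is $\frac12\ln\Phi-\frac12\ln b^*$.

Let $d_\ell$ be the fraction of $\Phi$ contributed by sequences with a descent at $\ell$. Setting $\sigma_{\ell-1}$ to red and $\sigma_\ell$ to blue produces a descent at $\ell$ and creates no other descent. This operation multiplies the summand by at least $1-t_\ell$, and it is at most four-to-one. Hence, $d_\ell\ge(1-t_\ell)/4$.

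The derivative of $\ln\Phi$ with respect to the logit of $a_{k,\ell}$ is $-d_\ell t_\ell$ for $k=w_\ell$, and it is positive for every other $k$. Each step thus raises the logit of $t_\ell$ by at least $t_\ell(1-t_\ell)/8$ and lowers the competing logits. Each step also raises the logit of $b_{\ell+1,\ell}$ by $(1-b_{\ell+1,\ell})/2$ and lowers the competing logits.

Consequently, for each of the $2L$ weights $t$ in (2), the value $\ln(t/(1-t))$ grows by at least $t(1-t)/8$ in every step. Initially, $t\ge e^{-2}/(\delta+L)$. The growth per step is therefore $\Omega(1/(\delta+L))$ until $t\ge1-1/(5L)$, and a total growth of $O(\log(\delta L))$ suffices to reach this value. □

With the resulting weights and threshold $1/2$, max-Neural-LP is equivalent to $r_w$. The faithful model can thus represent the solution, although its own scores and gradients cannot lead to it efficiently.

## 5 A Separation on Random Datasets

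The examples of Section 4 are highly structured, and their gap relies on a growing depth. We now consider fixed depth and random data.

### 5.1 The Random Model

Let $\alpha=(L-1)/L$. The random dataset $\mathbb G$ is defined over $n$ constants, including $u$ and $v$. It contains each fact $R_k(c,c')$ with $c\ne c'$ independently with probability $p=n^{-\alpha}$. At this density, each chain rule of length $L$ has about one match in expectation.

Positive examples $\mathbb G_w^+$ are obtained by conditioning on $X_w\ge1$, and negative examples $\mathbb G_w^-$ by conditioning on $X_w=0$. All examples are drawn independently. The *advantage* of a program is the probability that it fires on $\mathbb G_w^+$ minus the probability that it fires on $\mathbb G_w^-$. The rule $r_w$ has advantage one.

For $J\subseteq[\delta]$, let $D|_J$ contain the facts of $D$ whose predicate has its index in $J$. A *copy* of a set of facts $F$ is its image under an injective renaming of constants that fixes $u$ and $v$. Let $\dim F$ be the number of inner constants of $F$ minus $\alpha|F|$. This is a multiple of $1/L$, and the expected number of copies of $F$ in $\mathbb G$ is at most $n^{\dim F}$.

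The following facts are standard for rooted random graphs (see Janson, Łuczak, and Ruciński 2000). We include a proof for our labelled setting.

**Lemma 2.** *Fix $\delta$ and $L$, and let $n\to\infty$.*

1. *With probability $1-o(1)$, no walk from $u$ to $v$ is shorter than $L$. The counts $X_z(\mathbb G)$ for $z\in[\delta]^L$ converge in total variation to independent Poisson variables of mean one.*
2. *If $w\notin J^L$, then $\mathbb G_w^+|_J$ and $\mathbb G_w^-|_J$ are within total variation distance $o(1)$ of $\mathbb G|_J$.*

*Proof of Claim 1.* A simple path from $u$ to $v$ of length $j<L$ has dimension $j/L-1<0$. With probability $1-o(1)$ no such path occurs, and then every walk of length $L$ from $u$ to $v$ is simple.

A joint factorial moment of the counts of simple paths is a sum over tuples of distinct paths. The internally disjoint tuples contribute $1+o(1)$. For any other tuple, we build the union one path at a time. A path contained in the current union does not change the dimension. Otherwise, if the path shares $i$ inner constants with the union, then it shares at most $i$ facts, so the dimension drops by at least $i/L$. The first path that meets an earlier one in an inner constant is of the latter kind and has $i\ge1$.

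Hence, the union has negative dimension, and these tuples contribute $o(1)$. The method of moments gives convergence in distribution, which for integer vectors implies convergence in total variation. □

*Proof of Claim 2.* Let $\xi$ be the conditional probability of $X_w=0$ given $\mathbb G|_J$. Add a new, independent predicate for each predicate outside $J$, and let $w'\ne w$ be the word obtained from $w$ by using the new predicates. Claim 1 for the larger signature gives

$$\mathbb E\xi^2=\Pr[X_w=X_{w'}=0]\to e^{-2},\qquad\mathbb E\xi\to e^{-1}.$$

Thus, $\xi\to e^{-1}$ in mean square. The two distributions have densities $(1-\xi)/(1-\mathbb E\xi)$ and $\xi/\mathbb E\xi$ with respect to $\mathbb G|_J$, and both densities tend to one in mean. □

### 5.2 Rankings Ignore Most Predicates

Our main tool shows that, on random data, a ranking depends on only polylogarithmically many predicates.

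Related results are known for DNF formulas (Gopalan, Meka, and Reingold 2013) and decision lists (Lovett, Wu, and Zhang 2020) over unbiased bits. They do not apply directly here, because each fact has vanishing probability and we need a bound independent of $n$. We borrow the use of sunflowers from the first of these papers. Rossman (2014) also combines sunflower arguments with Janson's inequality.

We use two known results.

- *Sunflower lemma* (Erdős and Rado 1960). Among more than $t!(K-1)^t$ distinct sets of size $t$, there are $K$ sets whose pairwise intersections are all equal.
- *Janson's inequality* (Janson, Łuczak, and Ruciński 2000, Theorem 2.14). Let $(A_i)$ be a finite family of nonempty sets, and let a random set $S$ contain each element independently. Let $\mu=\sum_i\Pr[A_i\subseteq S]$. Let $\Delta$ be the sum of $\Pr[A_i\cup A_{i'}\subseteq S]$ over all ordered pairs with $A_i\cap A_{i'}\ne\emptyset$, including those with $i=i'$. Then $S$ contains no $A_i$ with probability at most $\exp(-\mu^2/(2\Delta))$.

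**Lemma 3.** *For each $s$, there is a constant $C$ such that the following holds for all $\delta$, $L$, $0<\varepsilon<1/2$, and sufficiently large $n$. For each ranking over $\mathcal P_s^{\neq}$, there is $J\subseteq[\delta]$ with $|J|\le C\log^s(\delta/\varepsilon)$ such that the answers on $\mathbb G$ and $\mathbb G|_J$ differ with probability at most $\varepsilon$.*

*Proof.* All implicit constants depend only on $s$. A *shape* is a set of at most $s$ loop-free facts over $u$, $v$, and a fixed set of $2s$ inner constants, whose predicates are exactly the placeholders $1,\dots,t$ for some $t\le s$. A *pattern* is a shape together with an injective assignment of predicates to its placeholders. There are $O(1)$ shapes and $O(\delta^s)$ patterns.

A rule fires on a loop-free dataset $D$ if and only if it fires on a pattern with a copy in $D$. List all patterns in the order of their answers, with $\bot$ last. The answer on $D$ is then the answer on the first pattern with a copy in $D$. It suffices to find $J$ such that, with probability at least $1-\varepsilon$, the first pattern with a copy in $\mathbb G$ uses only predicates from $J$.

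*Choosing $J$.* Let $\kappa\ge1$ be an integer to be fixed later. A *flower* consists of $\kappa+1$ distinct patterns of the same shape that agree on a set $I$ of placeholders, and such that no predicate assigned outside $I$ occurs in two of the patterns.

Any family of more than $(t!)^2(t!\kappa)^t$ patterns of one shape with $t$ placeholders contains a flower. Indeed, each set of predicates arises from at most $t!$ of the patterns. The sunflower lemma thus gives $t!\kappa+1$ patterns whose predicate sets are distinct and have equal pairwise intersections. Among these, $\kappa+1$ assign the common predicates to the same placeholders.

Call a pattern *shielded* if it is the last listed member of some flower. The unshielded patterns contain no flower, so there are $O(\kappa^s)$ of them. Let $J$ contain all their predicates.

*Bounding shielded patterns.* Let $F$ be the last member of a flower whose other members are $F_1,\dots,F_\kappa$. We show that, for some $c>0$ depending only on $s$ and for all large $n$,

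$$\Pr[\mathbb G\text{ has a copy of }F\text{ but of no }F_j]\le e^{-c\kappa}.\tag{3}$$

If some subset of $F$ has negative dimension, this probability is at most $n^{-1/L}$ and we are done. Assume that there is no such subset. The same then holds for each $F_j$.

Among the sets of facts of $F$ that use only placeholders in $I$, let $F_0$ be a maximal one of dimension zero. It exists because the empty set qualifies, and it is contained in every $F_j$. Summing $\Pr[\phi(F_0)\subseteq\mathbb G]$ over all injective placements $\phi$ of the inner constants of $F_0$ gives at most $n^{\dim F_0}=1$. It therefore suffices to fix $\phi$, condition on $\phi(F_0)\subseteq\mathbb G$, and bound the probability that no $F_j$ has a copy.

For each $j$ and each injective extension $\psi$ of $\phi$ to the constants of the shape, let $A_{j,\psi}=\psi(F_j\setminus F_0)$. These sets are nonempty and disjoint from $\phi(F_0)$, so the conditioning does not affect them. We apply Janson's inequality to this family. We have $\mu=\kappa\mu_0$, where $\mu_0=(1+o(1))n^{\dim F}$.

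To bound $\Delta$, consider an intersecting pair $A_{j,\psi}$ and $A_{j',\psi'}$. Let $Q\subseteq F_{j'}$ consist of $F_0$ and the facts that $\psi'$ maps into $A_{j,\psi}$, so $Q\supsetneq F_0$. Given $j$, $j'$, $Q$, and $\psi$, there are $O(1)$ choices for $\psi'$ on the constants of $Q$, and at most $n$ choices for each other constant. The second set contributes $|F|-|Q|$ new facts. The total contribution of $j$, $j'$, and $Q$ is thus

$$O(\mu_0\,n^{\dim F-\dim Q})=O(\mu_0^2\,n^{-\dim Q}).$$

We always have $\dim Q\ge0$. If $j\ne j'$, then $Q$ uses only placeholders in $I$, so the maximality of $F_0$ gives $\dim Q\ge1/L$. Hence,

$$\Delta=O\big(\mu_0^2(\kappa+\kappa^2n^{-1/L})\big)=O(\kappa\mu_0^2)$$

for large $n$, and Janson's inequality proves (3).

By (3), the first pattern with a copy in $\mathbb G$ is shielded with probability $O(\delta^se^{-c\kappa})$. This is at most $\varepsilon$ for some $\kappa=O(\log(\delta/\varepsilon))$. □

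### 5.3 The Lower Bound

**Theorem 3.** *Let $w\in[\delta]^L$ be uniformly random, let each batch contain $m\ge1$ positive and $m$ negative examples, and let $n$ be sufficiently large in terms of $\delta$, $L$, $m$, and $s$. Say that a $T$-round learner* succeeds *if its output has advantage greater than $\delta^{-L}$.*

1. *A $\mathcal C_L$-learner that uses the same batch in all rounds succeeds with probability at most*
$$(T+1)\big(\ln(2m\delta^L)+2\big)\,\delta^{-L}.$$
2. *A $\mathcal P_s^{\neq}$-learner that uses a fresh batch in each round succeeds with probability at most*
$$C\,(T+1)\log^{sL}(m\delta)\,\delta^{-L},$$
*where $C$ depends only on $s$ and $L$.*

In both proofs, we can assume that $T<\delta^L$ and that the learner is deterministic.

*Proof of Claim 1.* Let $Y$ be a matrix with one row per example and one column per word in $[\delta]^L$. Its entries are independent bits, each equal to zero with probability $1/e$. By Lemma 2, up to an error of $o(1)$, no shorter chain rule fires on the batch, and the rules of length $L$ fire according to $Y$ with column $w$ overwritten by the labels. We can assume that every ranking lists all rules of length $L$, since appending rules only gives the learner more information.

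Let $\kappa=\lceil\ln(2m\delta^L)\rceil$, and run the learner on $Y$ itself. In each round, *expose* the $\kappa$ earliest columns of the ranking that are not yet exposed, or all remaining columns if there are fewer. Abort if $\kappa$ columns are newly exposed and some row is zero in all of them.

Unless we abort, the exposed columns determine all answers, so the other columns remain independent of the history. Each round therefore aborts with probability at most $2me^{-\kappa}\le\delta^{-L}$. If the output contains at most $\kappa$ rules of length $L$, we expose their columns too.

This run does not depend on $w$, so it exposes column $w$ with probability at most $(T+1)\kappa\delta^{-L}$. If it neither aborts nor exposes $w$, then the real run has the same output, and one of two cases applies.

- The output does not contain $r_w$. Its advantage is then $o(1)$ by Lemma 2.
- The output contains at least $\kappa$ other rules of length $L$. It then fires on $\mathbb G_w^-$ with probability at least $1-e^{-\kappa}-o(1)$.

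In both cases, the advantage is at most $\delta^{-L}$ for large $n$. The success probability is thus at most $((T+1)\kappa+T)\delta^{-L}+o(1)$, which is at most $(T+1)(\kappa+1)\delta^{-L}$ for large $n$. □

*Proof of Claim 2.* Let $\varepsilon=1/(10m\delta^L)$. Consider a ranking, its set $J$ from Lemma 3, and a word $w\notin J^L$. For large $n$, each label has probability at least $1/3$ under $\mathbb G$. Restricting $\mathbb G_w^\pm$ to $J$ therefore changes the answer with probability at most $3\varepsilon$. By Lemma 2, $\mathbb G_w^\pm|_J$ is within distance $\varepsilon$ of $\mathbb G|_J$ for large $n$. Hence, the answers on $\mathbb G_w^\pm$ and on $\mathbb G$ are within total variation distance $5\varepsilon$.

Now run the learner with every example drawn from $\mathbb G$, regardless of its label. Let $J_1,\dots,J_{T+1}$ be the sets for its rankings and for its output, viewed as a ranking. This run does not depend on $w$. Thus, $w$ belongs to some $J_t^L$ with probability $O((T+1)\log^{sL}(m\delta)\,\delta^{-L})$.

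We couple this run with the real one, round by round. As long as the histories agree and $w\notin J_t^L$, the next answers can be made to agree except with probability $2m\cdot5\varepsilon=\delta^{-L}$. If the runs agree throughout and $w\notin J_{T+1}^L$, then the output has advantage at most $10\varepsilon\le\delta^{-L}$. Adding the coupling error $T\delta^{-L}$ gives the claim. □

For example, let $L=3$ and $\delta=200$, which are close to the values in the FB15K-237 experiments on max-Neural-LP. With $m=10^6$ and sufficiently large $n$, Claim 1 shows that success with probability $1/2$ requires more than $10^5$ full-batch updates.

### 5.4 Training Neural-LP on Random Datasets

**Theorem 4.** *For each $L$, there is a constant $C$ such that the following holds for all sufficiently large $\delta$, all $n$ sufficiently large in terms of $\delta$ and $L$, and all $w\in[\delta]^L$. Draw $m=\lceil C\delta^{L-1}\ln\delta\rceil$ positive examples $D_1,\dots,D_m$. With probability at least $1-1/\delta$, one gradient step of size $\eta\ge C\delta^L\ln\delta$ on the loss $-\frac1m\sum_i\ln f^\Sigma(D_i)$ recovers $r_w$.*

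*Proof.* All implicit constants depend only on $L$. By Lemma 2, at the cost of an error of $o(1)$, we can assume that (1) holds for all examples and that the counts are independent. Each $X_z$ with $z\ne w$ is Poisson with mean one. The variable $X_w$ is such a variable conditioned to be positive, and it has mean $\nu=1/(1-e^{-1})>1$.

Let $Z=\sum_z\pi_zX_z$, so $\ln f^\Sigma=\ln b^*+\ln Z$. The step raises the logit of each $b_{\ell+1,\ell}$ by $\eta(1-b_{\ell+1,\ell})=\Omega(\eta)$ and lowers the competing logits. These weights thus satisfy (2).

Now fix $k$ and $\ell$. The derivative of $\ln Z$ with respect to the logit of $a_{k,\ell}$ is

$$g=U/Z,\qquad U=\sum_zh_zX_z,\qquad h_z=\pi_z\big(\mathbf 1[z_\ell=k]-a_{k,\ell}\big).$$

Note that $|g|\le1$ and $\sum_zh_z=0$. The initial logits are bounded, so $|h_z|\le\pi_z=\Theta(\delta^{-L})$ and $\sum_z|h_z|=O(1/\delta)$. Independence then gives

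$$\mathbb EU=(\nu-1)h_w,\qquad\mathbb EU^2=O(\delta^{-L-1}),$$
$$\mathbb E[U(Z-1)]=O(\delta^{-L-1}),\qquad\mathbb E(Z-1)^2=O(\delta^{-L}).$$

Moreover, $\mathbb E(Z-1)^4=O(1)$ by Minkowski's inequality.

Let $\mathcal E$ be the event that $Z\ge1/2$ and $\sum_z|h_z|X_z\le C'/\delta$, for a sufficiently large constant $C'$. Both sums have coefficients $O(\delta^{-L})$ and $L\ge2$, so Chernoff bounds show that $\mathcal E$ fails with probability $e^{-\Omega(\delta)}$. On $\mathcal E$, we have $|g|\le2|U|=O(1/\delta)$.

We next take expectations in the identity

$$g=U-U(Z-1)+g\,(Z-1)^2.$$

The last term contributes $O(\delta^{-L-1})$ on $\mathcal E$, and by the Cauchy–Schwarz inequality it contributes $e^{-\Omega(\delta)}$ outside $\mathcal E$. Hence,

$$\mathbb E[g\mathbf 1_{\mathcal E}]=(\nu-1)h_w+O(\delta^{-L-1}).$$

We have $h_w=\Theta(\delta^{-L})$ if $k=w_\ell$, and $h_w<0$ otherwise. For some $c>0$ and all large $\delta$, this expectation is therefore at least $4c\delta^{-L}$ if $k=w_\ell$, and at most $c\delta^{-L}$ otherwise.

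The variable $g\mathbf 1_{\mathcal E}$ has variance $O(\delta^{-L-1})$ and absolute value $O(1/\delta)$. By Bernstein's inequality, its average over the examples deviates from its mean by more than $c\delta^{-L}$ with probability at most $2\exp(-\Omega(m\delta^{1-L}))$. This is at most $\delta^{-3}$ for sufficiently large $C$.

A union bound over the $\delta L$ logits and the $m\delta L$ events $\mathcal E$, together with the initial error, gives a failure probability below $1/\delta$. Outside this failure event, the logit of each $a_{w_\ell,\ell}$ exceeds all competing logits after the step by at least $c\eta\delta^{-L}-2$. For sufficiently large $C$, this establishes (2). □

For polynomial batch sizes and large $\delta$, the number of examples used in this single step is smaller than the number of rounds required by Theorem 3. Intuitively, every example gives Neural-LP a weak signal about all $\delta^L$ rules at once, and averaging isolates the correct one. In a faithful model, a few highly ranked rules fire on almost every example and hide all the others.

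## 6 Conclusion and Future Work

We have shown that requiring faithfulness to small rules throughout training can remove almost all the advantage of gradient descent over enumeration. This holds for every architecture covered by Definition 1, so a different aggregation function, loss, or optimiser cannot avoid it. Our results do not contradict the good performance of max-Neural-LP on benchmarks, but they show that it cannot be turned into a general guarantee. In both of our settings, it suffices to train with sums and then use the learned weights with maximums.

Our bounds do not cover procedures that inspect the data directly, nor programs with constants, negation, or auxiliary predicates. We also leave open whether Claim 2 of Theorem 3 holds when examples are reused. Finally, it would be interesting to identify general conditions under which training with sums and predicting with maximums succeeds for programs with many rules.
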